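# The Query Complexity of Convex Relaxations for Active Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVMRank and Bradley–Terry fitting learn a linear ranking function by minimizing a convex loss over all pairs of $n$ items. Ailon, Begleiter and Ezra proved that a near-linear number of preference queries suffices to minimize the discrete ranking loss within a factor $1+\varepsilon$. They stated that the same holds for SVMRank when norms are bounded. We determine how far that statement can be improved.

For features of norm at most $1$, weights of norm at most $R$ and arbitrary preferences, the worst-case query complexity is $\Theta(\varepsilon^{-2}R^2\log R)$, for both the hinge and the logistic loss. Without adaptivity it is $\Theta(\varepsilon^{-2}R^3)$. At constant accuracy, $\Theta(\log\log R)$ rounds of queries are necessary and sufficient to reach the optimum. For the hinge loss, $\Omega(\min\{n^2,\varepsilon^{-2}R^2\})$ queries are needed even in dimension one, so the norm assumption cannot be dropped.

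The main tool is a family of instances that hides independent information at every scale of score differences. A learner that neglects most of this information cannot make the gradient small at its output.

## 1 Introduction

In active learning to rank, the learner pays for each preference it sees, but is judged on all pairs. The preferences may be arbitrary and non-transitive. Ailon (2012) showed that $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries suffice to find a permutation with at most $1+\varepsilon$ times the optimal number of mistakes. Ailon, Begleiter and Ezra (2011), henceforth ABE, extended this to restricted classes of permutations using smooth relative regret approximations (SRRAs). Their learner samples mostly pairs that are close under a pivotal hypothesis, minimizes an estimate of the loss, and repeats with the minimizer as pivot.

That minimization can be intractable. ABE therefore turn, in their Section 6.2, to the SVMRank relaxation (Herbrich et al., 2000; Joachims, 2002). They state that $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries again suffice when features and weights are bounded, without giving the dependence on the bound.

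We show that this dependence governs the problem. Let $R$ bound the norm of the weights, and let the optimal loss be at least $\nu$. The query complexity is then $\Theta(\varepsilon^{-2}R^2\log(1/\nu))$ with adaptivity and $\Theta(\varepsilon^{-2}R^2/\nu)$ without it. The worst case is $\nu\asymp1/R$. At constant accuracy the optimal number of rounds is $\Theta(\log\log(1/\nu))$, whereas the iteration of ABE uses order $\log(1/\nu)$. For large $R$ the relaxation is much harder than the discrete problem: when $R\ge n$, a near-linear number of queries cannot guarantee a ratio better than $\sqrt n/\mathrm{polylog}\,n$.

The upper bounds rest on a simple fact. Near ties are penalized whatever their labels, so a scoring function with small loss has few pairs at each small score gap. The lower bounds show that each of the $\log(1/\nu)$ dyadic scales of gaps must be paid for separately.

Several ingredients come from earlier work. Querying with probability inverse to the margin is due to Cesa-Bianchi et al. (2006) and was studied further by Raj and Bach (2022). Their label counts depend on the learner's trajectory. We add importance weights, as in Beygelzimer et al. (2009). Our count of near ties is a finite, crude form of an inequality of Alon and Yuster (1995). For the logistic loss, the non-adaptive upper bound already follows from Srebro et al. (2010). Doubly logarithmic round complexity also arises in batched bandits (Perchet et al., 2016).

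Other work treats related models. Hanneke and Yang (2010) give negative results for active learning with convex losses. Hazan et al. (2014) prove lower bounds for passive logistic regression, and Alishahi et al. (2026) give optimal dimension-free sample sizes for approximating regularized classification losses. These results do not concern the all-pairs distribution. Maystre and Grossglauser (2017) and Zhao and Jun (2026) study active preference learning when the Bradley–Terry model is correct, which we do not assume.

Section 2 fixes notation and states the main theorem. Section 3 gives a learner with few rounds. Section 4 builds the hard instances, and Section 5 derives three lower bounds from them. Section 6 treats running time and dimension one, and Section 7 lists open questions.

## 2 Definitions and Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences.

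### 2.1 The Relaxed Problem

There are $n$ items with known features $x_u\in\mathbb R^d$, where $\|x_u\|\le1$. Each ordered pair $e=(u,v)$ of distinct items has a hidden label $y_e\in\{\pm1\}$, with $y_{(u,v)}=-y_{(v,u)}$. The value $+1$ means that $u$ is preferred. Let $B_\rho$ be the Euclidean ball of radius $\rho$, fix $R\ge1$, and put
$$t_w(e)=\langle w,x_u-x_v\rangle,\qquad L(w)=\mathbb E_e\,\ell(y_et_w(e)),\qquad L^*=\min_{B_R}L,$$
where $e$ is uniform. The loss $\ell(t)$ is either $\max\{1-t,0\}$ or $\ln(1+e^{-t})$. The first choice is the SVMRank program of ABE.

A learner queries labels and outputs $\hat w\in B_R$. It *succeeds* if $L(\hat w)\le(1+\varepsilon)L^*$. It uses $r$ *rounds* if its queries form $r$ batches, each chosen using only the answers to earlier batches.

Let $Q_r(R,\nu,\varepsilon)$ be the least query budget with which a randomized $r$-round learner succeeds with probability at least $2/3$ on every instance with $L^*\ge\nu$, for all $n$ and $d$. We write $Q_\infty$ when rounds are unlimited.

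**Theorem 1.** *There are absolute constants $\nu_0,\varepsilon_0>0$ such that, for either loss, all $1/R\le\nu\le\nu_0$ and all $0<\varepsilon\le\varepsilon_0$:*

*(a) $Q_\infty=\Theta(\varepsilon^{-2}R^2\log(1/\nu))$, and $O(\log\log(1/\nu))$ rounds attain this bound.*

*(b) $Q_1=\Theta(\varepsilon^{-2}R^2/\nu)$.*

*(c) $Q_r=\Omega(r^{-2}R^2\nu^{-1/3^r})$ for every $r\ge1$.*

*With no promise on $L^*$, the same bounds hold with $1/R$ in place of $\nu$.*

The upper bounds are Corollary 5 and Theorem 12. The lower bounds are Corollaries 9–11. The last sentence of the theorem then follows from Lemma 2(i).

Both losses are convex, and the right derivative $\ell'$ increases from $-1$ to $0$. They satisfy
$$\ell(1/2)\ge\tfrac25,\qquad \ell(t)\le e^{-t},\qquad \tfrac{1+t}2\le\ell(-t)\le1+t\qquad(t\ge0).\tag{1}$$
The cost of reversing a label is $\psi(t)=\ell(-t)-\ell(t)$. Its derivative $\psi'(t)=-\ell'(-t)-\ell'(t)$ lies in $[1,2]$.

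### 2.2 Two Basic Lemmas

If $n<10R$, all pairs can be queried in one round at cost below $50R^2$. In the upper bounds we therefore assume $n\ge10R$, together with $L^*\ge\nu$, $\nu\le1/e$ and $\varepsilon\le1$. Define
$$Z(w)=\mathbb E_e\,(1+|t_w(e)|)^{-1}.$$

**Lemma 2.** *Let $n\ge10R$. For all $w\in B_R$, $s\ge0$ and $a\ge1$:*

*(i) $L(w)\ge1/(25R)$, and $\Pr_e[|t_w(e)|\le s]\le20(1+s)L(w)$.*

*(ii) $Z(w)\le21L(w)\ln(1/\nu)$.*

*(iii) $L(w/a)\le41aL(w)$.*

**Proof.** Cover $[-R,R]$ by at most $5R$ consecutive half-open intervals of length $1/2$. Let $n_i$ count the scores $\langle w,x_u\rangle$ in interval $i$. Then $S=\sum_in_i^2\ge n^2/(5R)\ge2n$. A pair within one interval has loss at least $2/5$, so
$$n(n-1)L(w)\ge\tfrac25(S-n)\ge S/5.$$
By Cauchy–Schwarz, the number of ordered pairs with gap at most $s$ is at most $\sum_{|i-i'|\le2s+1}n_in_{i'}\le(4s+3)S$. This proves (i).

For (ii), write $Z(w)=\int_0^\infty\Pr[|t_w|\le s](1+s)^{-2}ds$. The range $1+s\le1/\nu$ contributes at most $20L(w)\ln(1/\nu)$. The rest contributes at most $\nu\le L(w)$.

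For (iii), shrinking $w$ does not increase the loss of a misordered pair. The other pairs contribute at most
$$\mathbb E\,e^{-|t_w|/a}=\int_0^\infty\Pr[|t_w|\le as]\,e^{-s}ds\le20(1+a)L(w).\qquad\blacksquare$$

The next lemma is standard.

**Lemma 3.** *Let $(\xi_i,v_i)\in\mathbb R\times B_2$ be finitely many independent bounded random pairs. Let $\chi$ be $2$-Lipschitz with $\chi(0)=0$, and put $S(w)=\sum_i\xi_i\chi(\langle w,v_i\rangle)$. Then*
$$\mathbb E\sup_{w\in B_\rho}|S(w)-\mathbb ES(w)|\le16\rho\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}.$$

**Proof.** Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the left side by $8\rho\,\mathbb E\|\sum_i\pm\xi_iv_i\|$, with independent uniform signs. Apply Cauchy–Schwarz. ∎

## 3 Few Near Ties Imply Efficient Regret Approximations

### 3.1 The Weakness of Permutation Distance

ABE require a relaxed $\varepsilon$-SRRA to estimate $L(w)-L(w_0)$ within $\varepsilon$ times the distance between the permutations induced by $w$ and the pivot $w_0$. This requirement forces all pairs to be queried.

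Indeed, take the hinge loss, $d=1$ and distinct features in $[0,1]$. The weights $1/2$ and $1$ induce the same permutation, so
$$L(1)-L(1/2)=-\tfrac12\,\mathbb E_e[y_e(x_u-x_v)]$$
must be computed exactly. Every label affects this value. On uniformly random preferences, a procedure that skips a pair is therefore right with probability at most $1/2$. We measure the estimation error against the pivot's loss instead.

### 3.2 A Better Approximation

Fix a pivot $w_0\in B_R$, and let $y^0_e$ be the sign of $t_{w_0}(e)$, with ties broken arbitrarily. Draw $e_1,\dots,e_m$ independently, with probabilities proportional to $(1+|t_{w_0}(e)|)^{-1}$. Query them and set
$$f(w)=\mathbb E_e\,\ell(y^0_et_w(e))+\frac{Z(w_0)}m\sum_{i=1}^m\big(1+|t_{w_0}(e_i)|\big)\mathbf 1[y_{e_i}\ne y^0_{e_i}]\,\psi\big(y^0_{e_i}t_w(e_i)\big).$$
This is a difference estimator, as used in survey sampling. Its first term needs no queries.

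**Theorem 4.** *For every $\rho\le R$,*
$$\mathbb E\sup_{B_\rho}|f-L|\le C\rho\,L(w_0)\sqrt{\ln(1/\nu)/m}.$$

**Proof.** The identity $\ell(yt)=\ell(y^0t)+\mathbf 1[y\ne y^0]\psi(y^0t)$ shows that $f$ is unbiased. Let $\xi_i$ be the coefficient of $\psi$ in the $i$-th term. By (1),
$$\sum_i\mathbb E\xi_i^2=\frac{Z(w_0)}m\,\mathbb E_e\big[(1+|t_{w_0}(e)|)\mathbf 1[y_e\ne y_e^0]\big]\le\frac{2Z(w_0)L(w_0)}m.$$
Now apply Lemmas 2(ii) and 3. ∎

We iterate as ABE do, except that early rounds search smaller balls.

**Corollary 5.** *Some learner succeeds with probability at least $2/3$ using $O(\varepsilon^{-2}R^2\log(1/\nu))$ queries in $O(\log\log(1/\nu))$ rounds.*

**Proof.** Let $a_0=1/\nu$ and $a_i=a_{i-1}^{2/3}$, and let $T$ be the first index with $a_T\le2$. Then $T=O(\log\log(1/\nu))$ and $\sum_{i\le T}1/a_i=O(1)$.

Start at $w_0=0$. In round $i\le T$, build $f$ with pivot $w_{i-1}$ and $m=\lceil AR^2\ln(1/\nu)/a_i\rceil$, where $A$ is a large constant. Let $w_i$ minimize $f$ over $B_{R/a_i}$. Lemma 2(iii) and Theorem 4 give
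$$\mathbb EL(w_i)\le41a_iL^*+C(Aa_i)^{-1/2}\,\mathbb EL(w_{i-1}).$$
Since $L(0)\le1\le a_0L^*$ and $a_{i-1}=a_i^{3/2}$, induction yields $\mathbb EL(w_i)\le42a_iL^*$.

Run a last round over $B_R$, with pivot $w_T$ and $m=\lceil A\varepsilon^{-2}R^2\ln(1/\nu)\rceil$. Its output has expected excess loss at most $\varepsilon L^*/3$. Markov's inequality completes the proof. ∎

## 4 Instances with Information at Every Scale

### 4.1 The Construction

Let $c_0$ be a sufficiently small absolute constant. The constants $c,C$ in this section do not depend on it. Fix reals $H,\alpha$ and integers $K,M$ with
$$1/c_0\le H\le c_0R,\qquad1\le\alpha\le c_0/\varepsilon,\qquad2\le2^K\le H/4,\qquad\alpha R^2\le M\le2\alpha R^2.$$

**Groups.** There are $M$ *groups*, divided into $D\ge2$ equal *blocks*. Group $j$ has a known vector $\phi_j$ with $\|\phi_j\|\le1$, and an *offset* $o_j=\langle\omega,\phi_j\rangle\in[0,H/2]$. Here $\omega$ is a fixed vector with $\|\omega\|\le R/8$. Offsets within a block differ by at most $\sqrt D$.

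We require that either $\alpha=1$ or the construction is *simple*. Simple means that $D=2$ and $\phi_j\in\{0,1\}$ indicates the second block.

**Items.** Each item independently draws a uniform type $(z,j,\sigma)\in[0,H]\times[M]\times\{-1,0,1\}$. Its feature vector is $\frac12(z/H,\phi_j,\sigma\mathbf e_j)$, where $\mathbf e_j$ is a standard basis vector of $\mathbb R^M$. We write weights as $w=2(\gamma H,b,\theta)$, so the item has score
$$\gamma z+\langle b,\phi_j\rangle+\sigma\theta_j.$$

**Labels.** A *cross pair* has its items in different blocks. The *gap* of a cross pair $(u,v)$ is $\Gamma=(z_v+o_{j_v})-(z_u+o_{j_u})$. For other pairs it is $\Gamma=z_v-z_u$. When $\Gamma>0$, item $v$ is preferred unless the pair is an *upset*.

For $j\in[M]$ and $k\in[K]$, set
$$p_k=4^{-k}/K,\qquad\eta_{jk}\sim\mathrm{Beta}\big(\alpha p_k,\alpha(1-p_k)\big)\quad\text{independently}.$$
Then $\eta_{jk}$ has mean $p_k$ and variance at most $p_k/\alpha$, and $\sum_k4^kp_k=1$.

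*Cell* $(j,k)$ consists of the cross pairs $(u,v)$ with $\Gamma\in[2^{k-1},2^k)$, $j_u=j$, $\sigma_u=1$ and $\sigma_v=0$. Given the types and $\eta$, pairs with $\Gamma>0$ are upsets independently, with probability

- $\eta_{jk}$ for a pair in cell $(j,k)$;
- $p_k$ for any other cross pair with $\Gamma\in[2^{k-1},2^k)$, $k\in[K]$;
- $0$ otherwise.

Let $F(w)$ be the expected loss of a fresh labeled pair given $\eta$, and let $F^*=\min_{B_R}F$. Let $\bar F$ be the same function with every $\eta_{jk}$ replaced by $p_k$.

Given the groups and signs of a fresh pair, its gap has density at most $1/H$ everywhere and at least $1/(4H)$ on $[-H/4,H/4]$. Thus cell $(j,k)$ has probability $q_{jk}=\Theta(2^k/(MH))$, and
$$F(w)-\bar F(w)=\sum_{j,k}2q_{jk}(\eta_{jk}-p_k)\,\mathbb E\big[\psi(\langle w,x_v-x_u\rangle)\mid\text{cell }(j,k)\big].\tag{2}$$

**Lemma 6.** *(i) For every $\eta$, we have $F(w)\ge c$ if $\gamma\le0$, and $F(w)\ge c\min\{1,(\gamma+1/\gamma)/H\}$ if $\gamma>0$. The same holds for $\bar F$.*

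*(ii) There is $w^\circ\in B_{R/2}$, not depending on $\eta$, with $\bar F(w^\circ)\le C/H$ and $\bar F(w^\circ)\le\min_{B_R}\bar F+C/(\alpha H)$.*

**Proof.** (i) Cross pairs with $\sigma_u=\sigma_v=0$ have probability at least $1/18$. Fix the two groups of such a pair. Its score difference is $\gamma\Gamma+\beta$, where $\beta=\langle b-\gamma\omega,\phi_{j_v}-\phi_{j_u}\rangle$. Let $p(s)\le1/4$ be its upset probability at gap $s$. Its expected loss is at least
$$\frac1{4H}\int_0^{H/4}\sum_\pm\Big[\tfrac34\,\ell(\gamma s\pm\beta)+p(s)\,\ell(-\gamma s\pm\beta)\Big]ds.\tag{3}$$
By convexity, (3) is smallest at $\beta=0$. If $\gamma\le2/H$, the first term contributes at least $c$. Otherwise, by (1), the first term contributes at least $c/(\gamma H)$ and the second at least $c\gamma\sum_k4^kp_k/H=c\gamma/H$.

(ii) Consider $w^\bullet=2(H,\omega,0)\in B_{R/2}$. By (1), cross pairs contribute at most
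$$\frac2H+\sum_k\frac{2^k}H\,p_k(1+2^k)\le\frac CH$$
to $\bar F(w^\bullet)$. The remaining pairs contribute at most $\frac2{DH}\int_0^\infty\ell(s-\sqrt D)\,ds\le C/H$. If $\alpha=1$, take $w^\circ=w^\bullet$.

Now suppose the construction is simple. Under $\bar F$ the labels do not depend on the signs $\sigma$, which have mean zero. By Jensen's inequality, setting $\theta=0$ cannot increase $\bar F$.

Consider a point with $\theta=0$ and $\bar F\le\bar F(w^\bullet)$. By (i), it has $0<\gamma\le C$. It also has $|b-\gamma\omega|\le\gamma H/4$, since otherwise (3) is at least $c$. Hence $\bar F$ has a global minimizer of norm at most $CH\le R/2$. Take this as $w^\circ$. ∎

**Lemma 7.** *If $n\ge C(RH/\varepsilon)^2$, then with probability at least $0.98$,*
$$\sup_{B_R}|L-F|\le\varepsilon/H\qquad\text{and}\qquad\sup_{B_R}|F-\bar F|\le C/(\alpha H).\tag{4}$$

**Proof.** Following Hoeffding (1963), write $L$ as the average, over all maximum matchings of the items, of the mean loss on the matching. Given $\eta$, the labeled pairs in one matching are independent. Lemma 3 with $\chi=\ell-\ell(0)$ therefore gives $\mathbb E\sup|L-F|\le CR/\sqrt n$.

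In (2), replace each conditional expectation by one independent draw from that cell. By Jensen's inequality, this can only increase the expected supremum. The resulting sum has mean zero, so Lemma 3 gives
$$\mathbb E\sup_{B_R}|F-\bar F|\le CR\Big(\sum_{j,k}q_{jk}^2\,p_k/\alpha\Big)^{1/2}\le\frac{CR}{H\sqrt{\alpha M}}\le\frac C{\alpha H}.$$
Apply Markov's inequality to both bounds. ∎

We take $n$ as in Lemma 7 until the end of Section 5.

### 4.2 Most Cells Must Be Queried

We may assume that the learner never repeats a pair, in either order. Let $\mathcal E$ be the event that at least half of the $MK$ cells receive at most $\alpha$ queries each.

**Theorem 8.** *For every learner, the probability that $\mathcal E$ occurs and the learner succeeds is at most $1/10$.*

**Proof.** We move the output slightly into the ball and examine the gradient there. Success forces a projection of this gradient to be small, whereas on $\mathcal E$ the unresolved cells make it large.

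Put $\kappa=\alpha\varepsilon\le c_0$ and $\tilde w=(1-\kappa)\hat w+\kappa w^\circ$, with coordinates $(\tilde\gamma,\tilde b,\tilde\theta)$. Then $\|\tilde w\|\le(1-\kappa/2)R$. The $\theta$-subgradient of $F$ at $\tilde w$ is
$$g=\mathbb E\big[\ell'(y_et_{\tilde w}(e))\,y_e\,(\sigma_u\mathbf e_{j_u}-\sigma_v\mathbf e_{j_v})\big],$$
where the expectation is over a fresh labeled pair given $\eta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\tilde\theta^\perp$.

*Step 1: success makes $\Pi g$ small.* Assume (4) and success. By Lemma 6(ii), $F^*\le C/H$ and $F(w^\circ)\le F^*+C/(\alpha H)$. Also $F(\hat w)\le F^*+C\varepsilon/H$. Convexity gives
$$F(\tilde w)\le F^*+C\varepsilon/H.\tag{5}$$
Lemma 6(i) then implies $\tilde\gamma\ge c$.

Define the remainder $J(t,h)=\ell(t+h)-\ell(t)-h\ell'(t)\ge0$. Since $\ell'$ has total increase $1$, Fubini's theorem gives $\int_{\mathbb R}J(t,h)\,dt=h^2/2$.

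Let $w_\Delta$ be obtained from $\tilde w$ by adding $\Delta$ to $\tilde\theta$. This changes $t=t_{\tilde w}(e)$ by $h=\sigma_u\Delta_{j_u}-\sigma_v\Delta_{j_v}$. Whatever the label, the remainder of the pair's loss is at most $J(t,h)+J(-t,-h)$. Given all type coordinates except $z_u$, the value $h$ is fixed and $t$ has density at most $1/(\tilde\gamma H)$. Hence
$$F(w_\Delta)-F(\tilde w)-\langle g,\Delta\rangle\le\frac{\mathbb Eh^2}{\tilde\gamma H}\le\frac{C\|\Delta\|^2}{MH}.\tag{6}$$

If $\Pi g\neq0$, take $\Delta$ of length $\sqrt\kappa R/4$ in the direction $-\Pi g$. Since $\Delta\perp\tilde\theta$,
$$\|w_\Delta\|^2\le(1-\kappa/2)^2R^2+\kappa R^2/4\le R^2.$$
So $F(w_\Delta)\ge F^*$, and (5) and (6) give $\sqrt\kappa R\,\|\Pi g\|\le C\kappa/(\alpha H)$. Using $M\le2\alpha R^2$, we obtain
$$\|MH\,\Pi g\|^2\le C\kappa M/\alpha.\tag{7}$$

*Step 2: many cells remain uncertain.* Condition on the item types, the learner's coins and all its answers. This fixes $\tilde w$ and determines whether $\mathcal E$ holds.

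The likelihood factors over cells, even for adaptive queries, so the $\eta_{jk}$ remain independent. A cell queried $m$ times with $i$ upsets has posterior
$$\mathrm{Beta}\big(\alpha p_k+i,\ \alpha(1-p_k)+m-i\big).$$
Let $\mu_{jk}$ be its mean. Call the cell *good* if $m\le\alpha$ and $\mu_{jk}\le400p_k$.

Unconditionally, $\mathbb E\mu_{jk}=p_k$. Applying Markov's inequality twice, with probability at least $0.99$ at most a quarter of the cells have $\mu_{jk}>400p_k$. If $\mathcal E$ also holds, at least $MK/4$ cells are good. Assume this from now on.

A $\mathrm{Beta}(a,a')$ variable with $s=a+a'$ and mean $\mu$ has variance $\mu(1-\mu)/(s+1)$. Its fourth central moment is
$$\frac{3aa'\,(aa'(s-6)+2s^2)}{s^4(s+1)(s+2)(s+3)}\le\frac{3\mu^2}{s^2}+\frac{6\mu}{s^3}.$$
A good cell has $\alpha\le s\le2\alpha$, $p_k/2\le\mu\le400p_k$ and $1-\mu\ge3/8$. Its variance is therefore $\Theta(p_k/\alpha)$, and its fourth central moment is at most $C(p_k^2/\alpha^2+p_k/\alpha^3)$.

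*Step 3: uncertainty makes $\Pi g$ large.* Condition also on $\eta_{jk}$ for all cells that are not good. The vector $g$ is affine in $\eta$, and the coefficient of $\eta_{jk}$ is $-2q_{jk}\,\mathbb E[\psi'(t_{\tilde w})\mid\text{cell }(j,k)]\,\mathbf e_j$. Thus $MHg=\bar g-\zeta$, where $\bar g$ is fixed and
$$\zeta_j=\sum_{k:\,(j,k)\text{ good}}\lambda_{jk}(\eta_{jk}-\mu_{jk}),\qquad\lambda_{jk}=\Theta(2^k).$$
The coordinates $\zeta_j$ are independent and centered. Step 2 gives
$$\mathbb E\zeta_j^2\le C/\alpha,\qquad\mathbb E\|\zeta\|^2\ge cM/\alpha,$$
$$\mathbb E\zeta_j^4\le3(\mathbb E\zeta_j^2)^2+C\sum_k16^k\Big(\frac{p_k^2}{\alpha^2}+\frac{p_k}{\alpha^3}\Big)\le\frac{CH^2}{\alpha^2}.$$
By Chebyshev's inequality, $\|\zeta\|^2$ is below half its mean with probability at most $CH^2/M\le Cc_0^2\le0.01$.

Let $\Pi'$ be the orthogonal projection onto the span of $\tilde\theta$ and $\bar g$. It has rank at most two, so $\mathbb E\|\Pi'\zeta\|^2\le C/\alpha$. By Markov's inequality, with conditional probability at least $0.98$,
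$$\|MH\,\Pi g\|^2\ge\|\zeta\|^2-\|\Pi'\zeta\|^2\ge(cM-C)/\alpha.$$
Since $\kappa\le c_0$ and $M\ge c_0^{-4}$, this contradicts (7) when $c_0$ is small.

The excluded events have total probability at most $0.02+0.01+0.02<1/10$. ∎

## 5 Applications: Three Lower Bounds

Assume the hypotheses of Theorem 1, and let $M$ be the power of two in $[\alpha R^2,2\alpha R^2)$. By Lemmas 6 and 7, there is a constant $c_1\le c_0$ such that $L^*\ge c_1/H$ with probability at least $0.98$.

We shall choose $H\le c_1/\nu$, which implies $H\le c_0R$. Our choices also satisfy $H\ge1/c_0$ when $\nu_0$ is small. A learner that is correct under the promise $L^*\ge\nu$ then succeeds with probability at least $0.64$. Theorem 8 gives
$$\Pr[\mathcal E]<1/2.\tag{8}$$
This holds for every fixed $\omega$, and hence for random $\omega$. Below, $Q$ is the learner's budget.

### 5.1 Application #1: Fully Adaptive Learners

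**Corollary 9.** $Q_\infty=\Omega(\varepsilon^{-2}R^2\log(1/\nu))$.

**Proof.** Use the simple construction with $\omega=0$, $H=c_1/\nu$, $\alpha=c_0/\varepsilon$ and $K=\lfloor\log_2(H/4)\rfloor$. If $Q\le\alpha MK/2$, then $\mathcal E$ always holds, contrary to (8). Hence $Q>\alpha^2R^2K/2$. ∎

These instances have dimension $O(R^2/\varepsilon)$ and need only $O(R^2/(\varepsilon\nu)^2)$ items.

### 5.2 Application #2: One Round

**Corollary 10.** $Q_1=\Omega(\varepsilon^{-2}R^2/\nu)$.

**Proof.** Use the simple construction with $H=c_1/\nu$, $\alpha=c_0/\varepsilon$, $K=1$ and $\omega$ uniform in $[0,H/2]$. The features, and hence the queries, are independent of $\omega$.

A query falls in a cell only if it is a cross pair with $|\Gamma|\in[1,2)$. This has probability at most $4/H$. If $Q\le\alpha MH/16$, then with probability at least $1/2$ at most $\alpha M/2$ queries fall in cells. That implies $\mathcal E$, contrary to (8). ∎

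### 5.3 Application #3: Few Rounds

We now nest the offsets, so that each round can uncover only one more level of them.

**Corollary 11.** $Q_r=\Omega(r^{-2}R^2\nu^{-1/3^r})$.

**Proof.** Take $\alpha=K=1$ and $H=c_1/\sqrt\nu$, so that $R\ge H^2$. Put
$$\Lambda=(H/4)^{2/(3^r-1)}\ge c\,\nu^{-1/3^r}.$$
We show that $Q\ge c\Lambda R^2/r^2$. If $\Lambda<2$, this follows from Corollary 9. So assume $\Lambda\ge2$, which implies $r\le\log_2H$.

*The offsets.* For $0\le i\le r$, let $s_i=\Lambda^{(3^{r-i}-1)/2}$. Then
$$s_0=H/4,\qquad s_r=1,\qquad s_{i-1}=\Lambda s_i^3,\qquad\textstyle\sum_{l\ge i}s_l\le2s_i.$$
For $i<r$, let $D_i$ be the largest power of two not exceeding $R^2/(8rs_i)^2$, and let $D_r=M$. Form a forest with $D_i$ nodes at level $i$, in which all nodes of a level have equally many children. The leaves are the groups, and the trees are the blocks.

Give each node at level $i<r$ an independent *shift*, uniform in $[0,s_i]$. Let $\phi_j$ be $r^{-1/2}$ times the indicator vector of the proper ancestors of leaf $j$. Let $\omega$ be $\sqrt r$ times the vector of shifts. Then $o_j$ is the sum of the shifts above $j$.

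The requirements of Section 4.1 hold. We have $o_j\le2s_0=H/2$ and $\|\omega\|^2\le r\sum_{i<r}D_is_i^2\le R^2/64$. Offsets in a block differ by at most $2s_1\le2H^{1/3}$. This is at most $\sqrt{D_0}$, because $D_0\ge H^2/(8r^2)$ and $H$ is large.

*Exposed nodes.* Fix the types, $\eta$ and the learner's coins. Fix also one uniform number per pair, and make the pair an upset when this number is below its upset probability. Only the shifts remain random.

For a cross pair, let $\Gamma_i$ be its gap computed using only the shifts at levels $0,\dots,i-1$. Then $|\Gamma-\Gamma_i|\le2s_i$. Call a cross pair queried in round $i$ *close* if $|\Gamma_i|\le4s_i$. If it is not close, then $|\Gamma|>2$, and its label is determined by the sign of $\Gamma_i$. Labels within a block do not depend on the shifts.

No root is *exposed*. A node at level $i\ge1$ is exposed if its parent is, or if its subtree contains the group of an endpoint of a close pair from round $i$.

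After the queries of round $i$ are chosen, reveal all shifts at level $i-1$. This determines the close pairs, and hence the exposed nodes at level $i$. Then reveal all shifts in the subtrees of those nodes. The revealed shifts determine every answer of round $i$. By induction, when the queries of round $i$ are chosen, the shifts of the unexposed nodes at level $i-1$ are still unrevealed, independent and uniform.

*Counting.* Consider a cross pair queried in round $i$ with an endpoint below an unexposed node of level $i-1$. That node's shift enters $\Gamma_i$ with coefficient $\pm1$, since the other endpoint lies in another tree. So the pair is close with probability at most $8s_i/s_{i-1}$.

Each query therefore increases the expected fraction of exposed nodes, from level $i-1$ to level $i$, by at most
$$\frac{16s_i}{s_{i-1}D_i}\le\frac{Cr^2s_i^3}{s_{i-1}R^2}=\frac{Cr^2}{\Lambda R^2}.$$
The expected fraction of exposed leaves is thus at most $Cr^2Q/(\Lambda R^2)$.

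Every queried pair that lies in a cell is close, so the cell of an unexposed leaf receives no queries. If the expected fraction were at most $1/4$, Markov's inequality would give $\Pr[\mathcal E]\ge1/2$, contrary to (8). ∎

In particular, any learner making $R^2\,\mathrm{polylog}(1/\nu)$ queries needs $\Omega(\log\log(1/\nu))$ rounds. For constant $\varepsilon\le\varepsilon_0$, Corollary 5 is therefore optimal in queries and rounds simultaneously.

## 6 Additional Results and Practical Considerations

### 6.1 A Polynomial-Time Learner

For the hinge loss, the estimator of Section 3 need not be convex. Stochastic gradient descent reaches the optimal query count efficiently, using more rounds.

Start at $w_1=0$. At step $i$, draw a uniform pair $e=(u,v)$ and query it with probability $\pi_i=(1+|t_{w_i}(e)|)^{-1}$. If it is queried, set
$$g_i=\pi_i^{-1}\,\ell'(y_et_{w_i}(e))\,y_e\,(x_u-x_v).$$
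Otherwise set $g_i=0$. Let $w_{i+1}$ be the projection of $w_i-\lambda g_i$ onto $B_R$. Stop at the step $\tau$ of the $m$-th query, and output the average of $w_1,\dots,w_\tau$. The *passive version* uses $\pi_i=1$ and needs only one round.

**Theorem 12.** *With $\lambda=c\varepsilon$ and $m=\lceil C\varepsilon^{-2}R^2\ln(1/\nu)\rceil$, this learner succeeds with probability at least $2/3$, using $O(Rmd)$ arithmetic operations in expectation. The passive version does so with $m=\lceil C\varepsilon^{-2}R^2/\nu\rceil$.*

**Proof.** The running time follows from $\pi_i\ge1/(3R)$. Both losses satisfy
$$(1+|t|)\,\ell'(t)^2\le2\ell(t)+2\cdot\mathbf 1[|t|\le1].$$
For $t\le1$ this follows from (1), and for $t>1$ from $|\ell'(t)|\le\ell(t)\le e^{-t}$. Write $\mathbb E_i$ for expectation given the steps before $i$. Lemma 2(i) then gives $\mathbb E_i\|g_i\|^2\le CL(w_i)$ in both versions. Also $\|g_i\|\le6R$, and $\mathbb E_ig_i$ is a subgradient of $L$ at $w_i$.

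Let $w^*$ be optimal, and put $X_i=\frac\lambda2\|g_i\|^2-\langle g_i,w_i-w^*\rangle$. The inequality $\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2+2\lambda X_i$ gives $\sum_{i\le\tau}X_i\ge-R^2/(2\lambda)$. Moreover,
$$|X_i|\le5R\|g_i\|\le30R^2,\quad\ \mathbb E_iX_i\le C\lambda L(w_i)-(L(w_i)-L^*),\quad\ \mathbb E_iX_i^2\le CR^2L(w_i).$$

Take $h=\lambda/(30R^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_i(hX_i-h\mathbb E_iX_i-h^2\mathbb E_iX_i^2)$ is a nonnegative supermartingale. By the maximal inequality, it stays below $6$ with probability at least $5/6$. On that event, $A=\sum_{i\le\tau}L(w_i)$ satisfies
$$A-\tau L^*\le C\lambda A+CR^2/\lambda.\tag{9}$$

In the passive version, $A\ge m\nu$. In the active version, let $I_i$ indicate a query at step $i$. Then $\prod_i2^{I_i}e^{-Z(w_i)}$ is also a nonnegative supermartingale. So with probability at least $5/6$, Lemma 2(ii) gives $m\ln2\le21A\ln(1/\nu)+\ln6$.

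In both cases, the choices of $\lambda$ and $m$ make the right side of (9) at most $\varepsilon A/2$. By convexity, $L(\hat w)\le A/\tau\le(1+\varepsilon)L^*$. ∎

### 6.2 SVMRank in a One-Dimensional Feature Space

ABE introduce linear rankings in constant dimension. In dimension one the discrete problem has just two hypotheses. The relaxation is nevertheless almost as hard there as in any dimension. The proof is a reduction from testing the bias of a coin, in the manner of Kääriäinen (2006).

**Theorem 13.** *Take the hinge loss and $d=1$, with $n$, $R$ and $1/\varepsilon$ above an absolute constant and no promise on $L^*$.*

*(i) Success with probability $2/3$ requires $\Omega(\min\{n^2,\varepsilon^{-2}R^2\})$ queries.*

*(ii) If $R\ge n$, any approximation ratio guaranteed with probability $2/3$ using $Q\ge1$ queries is $\Omega(n/\sqrt Q)$.*

**Proof.** Divide the items as evenly as possible into $H\le\min\{n,R\}$ levels, and give level $i$ the feature $i/R$. Put $\gamma=w/R\in[-1,1]$ and $S(\gamma)=\binom n2L(w)$. The *length* of a pair is the difference of its levels. The higher item is preferred except in upsets, and labels within a level are fixed arbitrarily. Let $U$ be the total length of the upsets.

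(i) Let $\beta=A\varepsilon\le1/2$ and $H=\lfloor\min\{R,a\beta n\}\rfloor$, for a large constant $A$ and a small constant $a$. We may assume that $H$ exceeds a large constant. Otherwise, raise $\varepsilon$ to a suitable multiple of $1/n$, which makes the task easier and yields the bound $\Omega(n^2)$.

Let $N_0=O(n^2/H)$ and $N_1=\Theta(n^2/H)$ count the pairs of lengths $0$ and $1$. Let $W=\Theta(n^2H)$ be the total length of all other pairs. Make each of those other pairs an upset independently with probability $(1\pm\beta)N_1/W=\Theta(H^{-2})$, where the common sign is hidden. For $\gamma\in[1/2,1]$,
$$S(\gamma)=N_0+N_1(1-\gamma)+\#\{\text{upsets}\}+\gamma U.$$

We have $\mathbb EU=(1\pm\beta)N_1$ and $\operatorname{Var}U\le2HN_1$. By Chebyshev's inequality, $|U-\mathbb EU|\le\beta N_1/2$ except with probability $CH^2/(\beta n)^2\le0.01$. On this event $S(1)\le CN_1$, and the slope $U-N_1$ has the hidden sign and magnitude at least $\beta N_1/2$.

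By convexity, an output on the wrong side of $3/4$ has excess at least $\beta N_1/8>\varepsilon\min S$. The learner thus identifies the sign with probability at least $0.65$. Each query contributes $O(\beta^2/H^2)$ to the relative entropy between the two transcript distributions. The chain rule and Pinsker's inequality give $Q=\Omega(H^2/\beta^2)$, which proves (i).

(ii) Take $H=n$. With no upsets the optimum is zero and is attained only at $\gamma=1$. The learner must then output $\gamma=1$ with probability at least $2/3$. Now make every pair an upset independently with probability $p=1/(100Q)$. The learner sees an upset with probability at most $0.01$, so it still outputs $\gamma=1$ with probability at least $0.65$.

We may assume that $pn^2$ is large, since otherwise the claim is trivial. Chebyshev's inequality then gives $U=\Theta(pn^3)$ with probability at least $0.99$. On this event $S(1)\ge U$. At $\gamma=1/(n\sqrt p)$, the bound $\psi(t)\le2t$ for $t\ge0$ gives
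$$S(\gamma)\le n/\gamma+2\gamma U=O(n^2\sqrt p).$$
The ratio is $\Omega(n\sqrt p)=\Omega(n/\sqrt Q)$. ∎

Together with Theorem 12, part (i) shows that in every dimension the query complexity of SVMRank is $\min\{n^2,\varepsilon^{-2}R^2\}$, up to a factor $O(\log R)$. At constant accuracy, the near-linear bound stated by ABE thus holds exactly when $R\le\sqrt n\cdot\mathrm{polylog}\,n$.

## 7 Conclusions and Future Work

We determined, up to constant factors, the adaptive and non-adaptive query complexity of the two standard convex ranking objectives. Adaptivity saves a factor of order $R/\log R$, and at constant accuracy it takes $\Theta(\log\log R)$ rounds to obtain this saving.

Three questions remain open. We do not know the exact exponent of $1/\nu$ for a fixed number $r\ge2$ of rounds. Our proof that the logarithm is necessary uses high dimension, so the logarithm may be avoidable when $d$ is constant. Finally, for the hinge loss we have one query-optimal learner that is efficient and another that uses few rounds, but none that does both.

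## References

N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 13, 2012.

N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. arXiv:1110.2136, 2011.

M. Alishahi, A. Munteanu, S. Omlor and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 72, 1995.

A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. *ICML*, 2009.

N. Cesa-Bianchi, C. Gentile and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 2006.

S. Hanneke and L. Yang. Negative results for active learning with convex losses. *AISTATS*, 2010.

E. Hazan, T. Koren and K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

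R. Herbrich, T. Graepel and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*, 2000.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

T. Joachims. Optimizing search engines using clickthrough data. *KDD*, 2002.

M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Maystre and M. Grossglauser. Just sort it! A simple and effective approach to active preference learning. *ICML*, 2017.

V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44, 2016.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

Y. Zhao and K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.
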